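# A randomized near-linear time algorithm to select a bounded number of inputs for strong structural controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be an $n\times n$ structural matrix with $\nu$ entries that are not fixed at zero, and let $r$ be the least number of inputs that make it strong structurally controllable. We prove that if no diagonal entry is fixed at zero, then $r$ and an optimal input matrix can be computed in expected time $\mathcal O((cr)^r(n+\nu)\log^2 n)$, where $c$ is an absolute constant. The same holds, with no condition on the diagonal, for the corresponding minimum for time-varying continuous-time systems. For time-invariant systems with an arbitrary diagonal, we obtain at most $2r$ inputs within this time. The algorithm is randomized, but its output is always correct. It repeatedly repairs a bordered block triangular form of the matrix, and random sampling reduces the expected number of repairs to $\mathcal O(\log^2 n)$ for fixed $r$. We also prove that, for time-invariant systems, prescribing the input matrix numerically saves no input, and that two non-zero entries per column suffice.

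## I. Introduction

A structural matrix prescribes, for each entry of a real matrix, that it is zero ($0$), non-zero ($*$) or arbitrary ($?$). A pair $(\mathcal A,\mathcal B)$ of structural matrices is *strong structurally controllable* if

$$\dot x(t)=Ax(t)+Bu(t)\tag{1}$$

is controllable whenever $A$ and $B$ obey these prescriptions. The property was characterized by Mayeda and Yamada [2], for patterns with $?$-entries in [3], and for time-varying systems in [4].

Weber, Reissig and Svaricek [1] showed how to verify the property in linear time. Their motivation was a design problem: given $\mathcal A$, find a matrix $\mathcal B$ with the least number $r$ of columns. They solved small instances of it by applying their test to candidate matrices. The design problem [5] is closely related to zero forcing in graphs [6], [7], and it is NP-hard even for symmetric patterns with non-zero diagonal [8], [9]. This leaves open whether a large network that needs only a few inputs can be designed about as fast as it can be verified.

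For symmetric patterns with non-zero diagonal, the answer is affirmative because $r$ bounds the treewidth; see [8], [10], and [11] for an approximation algorithm based on pathwidth. This argument fails for directed networks. A full Hessenberg pattern needs one input, although its underlying graph is complete. Randomized search has been proposed for the directed case [12], and enumerating the actuated states and applying the test of [1] takes time $\mathcal O(n^r(n+\nu))$. We know of no published bound for that case in which the exponent of $n$ is independent of $r$.

In this paper, we obtain the expected time $\mathcal O((n+\nu)\log^2n)$ for every fixed $r$. The minimum is found exactly for time-invariant systems with no diagonal entry fixed at zero, which include self-damped networks, and for all time-varying continuous-time systems. For the remaining time-invariant systems, it is found up to a factor of two. The underlying algorithm computes the zero forcing number of any square pattern, given a sufficiently large matching.

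Our method builds on iterative compression [14] and important separators [15], which were combined in [16] to compute small directed feedback vertex sets. A linear time algorithm for that special case of pattern zero forcing is given in [17]. Both algorithms rely on the fact that deleting vertices cannot increase the optimum, which is false in our setting (Example IV.5). We therefore keep the whole matrix and let a partial solution leave some rows unsettled. The set of unsettled rows is determined by few indices, and we show that a partial solution can be compressed without enlarging this set. A sampling argument in the manner of [18], [19] then shows that few compressions are needed.

Section II fixes the notation, and Section III recalls the known results that we use. Section IV states and proves the main result. Section V compares dedicated, general and numerically prescribed input matrices, and so determines the extent of a gap observed in [1].

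## II. Notation and terminology

We write $[a;b]$ for $\{a,\dots,b\}$. A *realization* of $\mathcal X\in\{0,*,?\}^{n\times m}$ is a real matrix that obeys its prescriptions. For a column $j$ we set

$$\operatorname{NZR}(j)=\{i\in[1;n]\mid \mathcal X_{i,j}\ne0\},$$

and we say that $j$ *meets* a set $V$ of rows if $V\cap\operatorname{NZR}(j)\neq\emptyset$. A *matching* is a set of entries different from $0$ in pairwise distinct rows and columns.

Let $E\subseteq[1;n]$ be a set of *eliminated* rows. Column $j$ *forces* row $i$ if $\operatorname{NZR}(j)\setminus E=\{i\}$ and $\mathcal X_{i,j}=*$. Adding forced rows to $E$ for as long as possible yields a set $\operatorname{cl}(E)$, which is independent of the order of the forces and monotone in $E$. We call $E$ a *forcing set* if $\operatorname{cl}(E)=[1;n]$. The least size of a forcing set is the *zero forcing number* $Z(\mathcal X)$. A *fort* (cf. [13]) is a non-empty set $V$ of rows such that no force is possible from $[1;n]\setminus V$.

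Throughout, $\mathcal A$ is an $n\times n$ structural matrix and $n\ge2$. The matrices $\bar{\mathcal A}$ and $\mathcal A^\circ$ agree with $\mathcal A$ off the diagonal. We set $\bar{\mathcal A}_{i,i}=*$ if $\mathcal A_{i,i}=0$, and $\bar{\mathcal A}_{i,i}={?}$ otherwise. All diagonal entries of $\mathcal A^\circ$ are $?$.

We denote by $r(\mathcal A)$ the least number of columns of a structural matrix $\mathcal B$ for which $(\mathcal A,\mathcal B)$ is strong structurally controllable. Now fix a compact time interval of positive length. The pair is strong structurally controllable *in the time-varying sense* if (1) is controllable on that interval for all continuous functions $A$ and $B$ whose values are realizations of $\mathcal A$ and $\mathcal B$. The corresponding minimum is $r_{\rm tv}(\mathcal A)$. A column of $\mathcal B$ is *dedicated* if it consists of one $*$ and zeros.

Matrices are given in a sparse format. Running times refer to a random access machine that can draw random integers. A *Las Vegas algorithm* is a randomized algorithm whose output is always correct.

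## III. Review of the results to be used

**Theorem III.1** ([2], [3], [4]). *The pair $(\mathcal A,\mathcal B)$ is strong structurally controllable*

1. *in the time-invariant sense if and only if $\emptyset$ is a forcing set of both $(\mathcal A,\mathcal B)$ and $(\bar{\mathcal A},\mathcal B)$;*
2. *in the time-varying sense if and only if $\emptyset$ is a forcing set of $(\mathcal A^\circ,\mathcal B)$.*

The first statement appears in this form in [3]. Since [4] does not consider $?$-entries, we include the argument for the second.

*Proof of 2.* The system is uncontrollable if and only if $\dot y=-A^Ty$ has a non-zero solution with $B^Ty\equiv0$ [22]. Given such a solution, let $E$ be the set of all $i$ with $y_i\equiv0$. If column $j$ of $\mathcal A^\circ$ forced a row $i$ from $E$, then $j\in E$, and the $j$-th equation would read $A_{i,j}y_i\equiv0$. This contradicts $i\notin E$. Likewise, no column of $\mathcal B$ can force. Hence $\operatorname{cl}(\emptyset)\subseteq E\ne[1;n]$.

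Conversely, let $V$ be a fort of $(\mathcal A^\circ,\mathcal B)$. Put $y_j=0$ for $j\notin V$. For $j\in V$, put $y_j(t)=e^t$ if column $j$ of $\mathcal A$ meets $V$, and $y_j=1$ otherwise. Each column of $X=(A,B)$ has to satisfy one equation, which prescribes $\sum_{i\in V}X_{i,j}y_i$. If the prescribed value is $-e^t$, we distribute it equally among the terms whose entries are not fixed at zero. Otherwise the value is zero, and there is no such term, or a single one belonging to a $?$-entry, or at least two. We can then choose these terms as constants with sum zero that are non-zero at all $*$-entries. This defines an uncontrollable system with continuous coefficients. ∎

We use the data structure of [1]. It stores a matrix and its transpose, together with the remaining rows $\operatorname{NZR}(j)\setminus E$ of each column and their number. It is initialized in linear time, and eliminating a row with $d$ entries takes time $\mathcal O(1+d)$. The columns with exactly one remaining row are available at all times. To accommodate $?$-entries, we simply inspect the remaining entry before performing a force.

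We also need the following notion [15]. Let $s$ and $t$ be distinct vertices of a digraph. A *separator* is a set $C$ of vertices other than $s$ and $t$ that meets every path from $s$ to $t$. Let $R(C)$ be the set of vertices reachable from $s$ after deleting $C$. The separator $C$ is *important* if it is inclusion-minimal and no separator $C'$ satisfies $|C'|\le|C|$ and $R(C')\supsetneq R(C)$.

**Theorem III.2** ([20]; see also [21, Ch. 8]). *For $p\geq 1$, there are at most $4^p$ important separators of size at most $p$. In a digraph with $n$ vertices and $m$ arcs, they can be listed in time $4^pp^{\mathcal O(1)}\cdot\mathcal O(n+m)$.*

The definition has the following standard consequence.

**Lemma III.3.** *For every inclusion-minimal separator $C$ there is an important separator $C^*$ with $|C^*|\le|C|$ that meets every path from $C$ to $t$.*

*Proof.* Among the separators $C^*$ with $|C^*|\le|C|$ and $R(C^*)\supseteq R(C)$, choose one with $R(C^*)$ maximal and, subject to this, of least size. It is important. By minimality, each vertex of $C$ has a predecessor in $R(C)$. Hence $C\subseteq R(C^*)\cup C^*$, which proves the claim. ∎

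## IV. The main result

We state the results in Section IV-A. Section IV-B introduces the partial solutions that the algorithm maintains, and Section IV-C presents and analyzes the algorithm.

### A. Main result

**Theorem IV.1.** *There are an absolute constant $c$ and Las Vegas algorithms for the following tasks. The input is a matrix $\mathcal A\in\{0,*,?\}^{n\times n}$ with $\nu$ entries different from $0$, and the expected running time is*

$$\mathcal O\big((cr)^r(n+\nu)\log^2n\big).$$

1. *If no diagonal entry of $\mathcal A$ is $0$, compute $r=r(\mathcal A)$ and a matrix $\mathcal B$ that attains this minimum.*
2. *For arbitrary $\mathcal A$, compute $r=r_{\rm tv}(\mathcal A)$ and a matrix $\mathcal B$ that attains this minimum.*
3. *For arbitrary $\mathcal A$ and $r=r(\mathcal A)$, compute an integer $\ell\le r$ and a matrix $\mathcal B$ with at most $2\ell$ columns such that $(\mathcal A,\mathcal B)$ is strong structurally controllable.*

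We will deduce this from a result on a single structural matrix.

**Theorem IV.2.** *Let $\mathcal X\in\{0,*,?\}^{n\times n}$ have $\nu$ entries different from $0$, let $k\ge1$, and let a matching of size at least $n-k$ be given. A Las Vegas algorithm finds a forcing set of size at most $k$, or reports that $Z(\mathcal X)>k$, in expected time $\mathcal O((ck)^k(n+\nu)\log^2n)$, where $c$ is an absolute constant.*

The entries used in a sequence of forces form a matching. So if there is no matching of size $n-k$, then $Z(\mathcal X)>k$. A maximum matching can be found in time $(n+\nu)^{1+o(1)}$ [23]. Computing $\operatorname{cl}(\emptyset)$ and then trying $k=1,2,\dots$ gives the following.

**Corollary IV.3.** *For every square structural matrix $\mathcal X$, a minimum forcing set can be computed in expected time $\mathcal O((ck)^k(n+\nu)\log^2n)+(n+\nu)^{1+o(1)}$, where $k=\max\{Z(\mathcal X),1\}$.*

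The number $Z(\mathcal X)$ is also the least border width of a bordered triangular form of $\mathcal X$ with $*$-entries as pivots. The corollary thus applies to the optimal tearing of systems of equations [24]. For the adjacency pattern of an undirected graph, $Z$ is the skew zero forcing number, whose parameterized complexity is left open in [10]. Theorem IV.1 does not depend on [23].

In what follows, $\mathcal X$, $\nu$ and $k$ are as in Theorem IV.2.

### B. Data structures

#### 1) Borderings

A *bordering* is a triple $(S,Y,M)$, where $S$ is a set of rows, $Y$ is a set of columns, and $M$ is a perfect matching of the matrix that remains after deleting $S$ and $Y$. Its *width* is $|S|=|Y|$. We write $M(i)$ for the column matched to the row $i\notin S$.

The *digraph* $D$ of the bordering has the vertex set $[1;n]$. Each row $i\notin S$ has an arc to every row in $\operatorname{NZR}(M(i))\setminus\{i\}$. No arc leaves a row of $S$. A row $i\notin S$ is *unsettled* if it lies on a cycle of $D$ or if $\mathcal X_{i,M(i)}={?}$. The set $U$ of unsettled rows is obtained in linear time from the strong components of $D$. Outside $S$, these components are the diagonal blocks of the Dulmage–Mendelsohn decomposition [25].

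**Lemma IV.4.** *The set $U$ depends only on $S$ and $Y$. If $U=\emptyset$, then $S$ is a forcing set.*

*Proof.* The cycles of $D$ correspond to the $M$-alternating cycles of the remaining matrix. Hence a row outside $S$ is not in $U$ if and only if all perfect matchings of that matrix use the same entry in this row and this entry is $*$. This condition does not involve $M$.

If $U=\emptyset$, then $D$ is acyclic. Starting from $S$, the columns $M(i)$ force the rows $i\notin S$ in reverse topological order. ∎

To *tear* a row $i\in U$ means to add $i$ to $S$, to add $M(i)$ to $Y$, and to drop this pair from $M$. Tearing increases the width by one, removes $i$ from $U$, and adds no row to $U$.

**Example IV.5.** Let $\mathcal X$ be tridiagonal, with $*$ on all three diagonals. Then $\{1\}$ is a forcing set. If $n=3q$ and every third row and column is deleted, then $q$ full $2\times2$ blocks remain, so $Z$ rises from $1$ to $q$. Iterative compression over arbitrary principal submatrices is therefore not available.

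For $j\le n-2$, the sets $S=\{1\}$ and $Y=\{j\}$ define a bordering with $U=[j+1;n]$. Thus there are about $n$ borderings of width one, each of which settles just one row more than the previous one. Sampling will prevent such slow progress.

#### 2) Elimination sequences

Fix a bordering $(S,Y,M)$ of width $k+1$, with digraph $D$ and set of unsettled rows $U$. We allow three kinds of *steps* that enlarge a set $E$ of eliminated rows.

- A *paid step* adds an arbitrary row.
- A *force* adds a row that is forced by some column.
- A *block step* adds a non-empty set $Q$, disjoint from $E\cup S$, such that all arcs of $D$ starting in $Q$ end in $E\cup Q$.

Forces and block steps are called *free*. The *cost* of a sequence of steps is its number of paid steps, and $z(E)$ is the least cost of a sequence leading from $E$ to $[1;n]$. Clearly,

$$z(\emptyset)\le Z(\mathcal X).\tag{2}$$

A sequence starting at $E$ can be imitated from any superset of $E$ by omitting rows that are already eliminated. Therefore $z$ does not increase when $E$ grows, free steps leave $z$ unchanged, and all paid steps may be moved to the beginning of a sequence.

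We *assign* a column to each row added by a free step. A forced row receives the forcing column, and a row $i$ added by a block step receives $M(i)$. An assigned column has a remaining row before its step and none after it. Since $M$ is injective, it follows that *distinct rows receive distinct columns*.

**Lemma IV.6.** *A sequence of cost $p$ from $\emptyset$ to $[1;n]$ yields, in linear time, a bordering of width $p$ whose unsettled rows all belong to $U$.*

*Proof.* Let $S'$ be the set of rows added by paid steps, let $M'$ be the assignment, and let $Y'$ be the set of unassigned columns. Then $(S',Y',M')$ is a bordering of width $p$.

Every arc of its digraph leads to a row added in the same step or in an earlier one. Each cycle therefore lies within the set $Q$ of one block step. As $M'=M$ on $Q$, it is also a cycle of $D$. Moreover, a row $i$ with $\mathcal X_{i,M'(i)}={?}$ was added by a block step, so $M'(i)=M(i)$ and $i\in U$. ∎

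#### 3) Spare columns

Let $V=[1;n]\setminus E$. A column is *spare* if it meets $V$ and does not belong to $M(V\setminus S)$.

**Lemma IV.7.** *If $E$ is reached from $\emptyset$ at cost at most $k$, then there are at most $2k+1$ spare columns.*

*Proof.* For $E=\emptyset$, all spare columns lie in $Y$, and $|Y|=k+1$. When a row $i$ is eliminated, the only column that can become spare is $M(i)$, provided that $i\notin S$. So a paid step adds at most one spare column. A block step adds none, since the columns in $M(Q)$ have no remaining row afterwards.

Suppose that column $j$ forces row $i$. If $j=M(i)$, no spare column is added. Otherwise $j$ is not matched to its only remaining row, so it was spare before the step. It is no longer spare afterwards, and the number does not increase. ∎

We maintain a list of the spare columns along with the data structure of [1], at constant additional cost per update. From each spare column with at least two remaining rows, we select two of these rows. The selected rows are called *probes*. By Lemma IV.7 there are at most $4k+2$ probes, and they can be listed in time $\mathcal O(k)$.

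### C. Algorithm

#### 1) Execution of free steps

We write $D-E$ for $D$ with the vertices in $E$ deleted. We call $E$, together with its probes, *stable* if no force is possible and every probe has a path to $S\setminus E$ in $D-E$. Paths of length zero are allowed.

**Lemma IV.8.** *Let $E$ be reached from $\emptyset$ at cost at most $k$. Then free steps leading from $E$ to a stable set can be found in time $\mathcal O(k(n+\nu))$.*

*Proof.* We interleave graph searches, as in [26]. A round begins by performing forces for as long as possible and listing the probes. We then start a separate search in $D-E$ from each probe, and let the searches take turns, one operation at a time. A search is abandoned when it visits a row of $S$.

If all searches are abandoned, or there are no probes, the set is stable and we stop. Otherwise, consider the first search that terminates without visiting $S$. The set $Q$ that it has visited admits a block step. We perform this step, cancel the other searches, and begin a new round.

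In such a round, each of the $\mathcal O(k)$ searches performs $\mathcal O(\sum_{i\in Q}|\operatorname{NZR}(M(i))|)$ operations. Each search uses its own array of marks, which is cleared by retracing the search. The sets $Q$ of different rounds are disjoint, so these rounds take time $\mathcal O(k\nu)$ in total. The last round and the initialization take time $\mathcal O(k(n+\nu))$. All eliminations together take linear time by [1]. ∎

#### 2) Reduction of the width

Let $u$ be a probe of a stable set $E$. Add to $D-E$ a vertex $s$ with an arc to $u$, and a vertex $t$ with arcs from all rows of $S\setminus E$. We call the separators of this digraph *separators for $u$*. They may contain $u$ and rows of $S$. By stability, they are non-empty.

**Lemma IV.9.** *Let $E$ be stable. Then $|S\setminus E|\le z(E)$, or there are a probe $u$ and an important separator $C^*$ for $u$ such that*

$$z(E\cup C^*)\le z(E)-|C^*|.$$

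*Proof.* Let $V=[1;n]\setminus E$, and choose $T\subseteq V$ with $|T|=z(E)$ and $z(E\cup T)=0$. Starting at $E\cup T$, perform block steps, and forces by columns in $M(V\setminus S)$, for as long as possible. Let $G$ be the resulting set. Then $z(G)=0$. Define

$$I=\{i\in V\setminus S\mid\operatorname{NZR}(M(i))\subseteq G\},\qquad L=G\setminus(E\cup I).$$

Since $i\in\operatorname{NZR}(M(i))$, we have $I\subseteq G\setminus E$. The rows of $G\setminus(E\cup T)$ have been assigned distinct columns, all of which lie in $M(I)$. Hence $|I|\ge|G\setminus E|-|T|$. Furthermore, $I$ is empty or can be added to $E\cup L$ by a block step. We conclude that

$$|L|\le z(E)\qquad\text{and}\qquad z(E\cup L)=0.\tag{3}$$

If $G=[1;n]$, then $S\setminus E\subseteq L$, and the first alternative holds.

Otherwise a free step is possible from $G$, because $z(G)=0$. By the construction of $G$, it is a force by a column $j\notin M(V\setminus S)$. The forced row lies in $V$, so $j$ is spare for $E$. As $j$ cannot force from $E$, it has at least two rows in $V$. All but one of them lie in $G$. Therefore some probe $u$ lies in $G\setminus E=I\cup L$.

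The set $I$ is disjoint from $S$, and every arc of $D-E$ that starts in $I$ ends in $I\cup L$. Thus $L$ is a separator for $u$. Choose an inclusion-minimal separator $C\subseteq L$, and let $C^*$ be given by Lemma III.3.

Starting at $E\cup C^*$, add the missing rows of $L\setminus C$ by paid steps. Consider the remaining rows that now have no path to $S$ through remaining rows. If there are any, they can be added by one block step. They include all remaining rows of $C$, because $C^*$ meets every path from $C$ to $S$ in $D-E$. We have thus reached a superset of $E\cup L$, and (3) gives

$$z(E\cup C^*)\le|L|-|C|\le z(E)-|C^*|.\qquad∎$$

The lemma leads to the procedure in Fig. 1.

```
SEARCH(E, b)
1  Enlarge E to a stable set by free steps.
2  if |S \ E| ≤ b then
3      Add S \ E by paid steps, and all other rows by a block step.
4      Stop the whole search and output the sequence of steps.
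5  for each probe u do
6      for each important separator C for u with |C| ≤ b do
7          SEARCH(E ∪ C, b − |C|), adding C by paid steps.
```
*Fig. 1. Search for an elimination sequence of cost at most $b$.*

**Lemma IV.10.** *Given a bordering of width $k+1$ with set of unsettled rows $U$, one can either find a bordering of width at most $k$ whose unsettled rows belong to $U$, or conclude that $Z(\mathcal X)>k$. This takes deterministic time $\mathcal O((c_0k)^k(n+\nu))$, where $c_0$ is an absolute constant.*

*Proof.* Run SEARCH$(\emptyset,k)$. Any sequence that it outputs has cost at most $k$, and Lemma IV.6 turns it into the required bordering.

The separators in line 6 are non-empty. By Lemma IV.9 and induction on $b$, the call SEARCH$(E,b)$ therefore succeeds whenever $z(E)\le b$. So if the search fails, then $Z(\mathcal X)>k$ by (2).

Let $w=4k+2$, and let $N(b)$ be the largest number of calls in a recursion started with budget $b$. Theorem III.2 gives $N(0)=1$ and

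$$N(b)\le1+w\sum_{p=1}^b4^pN(b-p).$$

By induction, $N(b)\le1+4^b((w+1)^b-1)\le(4w+4)^b$. There are thus at most $(16k+12)^k$ calls. Each works on its own copy of the data and, by Lemma IV.8 and Theorem III.2, takes time $4^kk^{\mathcal O(1)}\cdot\mathcal O(n+\nu)$. ∎

#### 3) Choice of the rows to be torn

The overall algorithm is given in Fig. 2.

```
Input: X, k, and a matching M of size at least n − k
1  Let S and Y be the unmatched rows and columns. Compute U.
2  h := ⌈2k log₂(n+1)⌉ + 1
3  while U ≠ ∅ do
4      Draw i₁, …, i_h independently and uniformly from U.
5      for i = i₁, …, i_h do
6          if i ∈ U then
7              Tear i.
8              if the width is k+1 then
9                  Apply Lemma IV.10 to replace (S, Y, M).
10                 If this fails, stop and report Z(X) > k.
11             Recompute U.
Output: S
```
*Fig. 2. Algorithm for Theorem IV.2.*

*Proof of Theorem IV.2.* Whenever line 3 is executed, the width is at most $k$. The answer is therefore correct by Lemmas IV.4 and IV.10. The set $U$ never gains a row, and it loses one whenever line 7 is executed, so the algorithm terminates.

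Call one pass through the while loop a *phase*. Condition on the history before a phase, and let $U_0$ be the set of unsettled rows at its beginning. Unless the algorithm stops, the phase ends with a bordering of width at most $k$ whose set of unsettled rows is contained in $U_0$ and avoids $i_1,\dots,i_h$.

This bordering depends on the sample. However, by Lemma IV.4, all borderings of width at most $k$ together have at most $(n+1)^{2k}$ different sets of unsettled rows. A fixed subset of $U_0$ with more than $|U_0|/2$ elements avoids the sample with probability less than $2^{-h}$. So the probability that the phase ends with $|U|>|U_0|/2$ is at most

$$(n+1)^{2k}\,2^{-h}\le\tfrac12 .$$

After $\lfloor\log_2n\rfloor+1$ halvings, $U$ is empty. The expected number of phases is thus at most $2(\lfloor\log_2n\rfloor+1)$, and the expected number of executions of lines 6–11 is $\mathcal O(k\log^2n)$. The time bound follows from Lemma IV.10. ∎

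#### 4) Initialization

The diagonal is a perfect matching of both $\bar{\mathcal A}$ and $\mathcal A^\circ$. For $\mathcal A$ itself, we obtain a matching from a forcing set of $\bar{\mathcal A}$. A similar recursion is used for path covers in [27].

**Lemma IV.11.** *Let $p\geq1$, and let a forcing set of $\bar{\mathcal A}$ of size at most $p$ be given. In time $\mathcal O(p(n+\nu)\log n)$ one can find a maximum matching of $\mathcal A$, or conclude that $\mathcal A$ has no matching of size at least $n-p$.*

*Proof.* Number the rows in their order of elimination in $\bar{\mathcal A}$, beginning with the forcing set. Number the columns in the order in which they force, with the unused columns last. Every entry $(i,j)$ of $\bar{\mathcal A}$ different from $0$ then satisfies $i\le j+p$. The same is therefore true of $\mathcal A$.

Suppose that $\mathcal A$ has a matching of size at least $n-p$, and consider an interval $H=[a;b]$. Among the columns before $a$, at most $p$ are unmatched, and at most $p$ are matched to rows $i\ge a$. These columns thus occupy all but at most $2p$ of the rows before $a$. Among the columns in $H$, consequently, at most $2p$ are matched to rows before $a$. At most $p$ are matched to rows after $b$, and at most $p$ are unmatched. So the diagonal block $H\times H$ has a matching of size at least $|H|-4p$.

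Now halve $[1;n]$ recursively, and compute maximum matchings of the diagonal blocks from the bottom up. Stop with the negative conclusion if a block violates the above bound. Otherwise the matchings of the two halves of a block leave at most $8p$ of its columns unmatched. Their union is then made maximum by at most $8p+1$ searches for an augmenting path. Each of the $\mathcal O(\log n)$ levels takes time $\mathcal O(p(n+\nu))$. ∎

#### 5) Correctness and complexity of the input selection

*Proof of Theorem IV.1.* Suppose that $\emptyset$ is a forcing set of $(\mathcal X,\mathcal B)$. Each column forces at most once, and the rows forced by columns of $\mathcal B$ form a forcing set of $\mathcal X$. Conversely, a forcing set of $\mathcal X$ can be eliminated by one dedicated column for each of its rows. Theorem III.1 therefore gives $r_{\rm tv}(\mathcal A)=Z(\mathcal A^\circ)$ and

$$\ell:=\max\{Z(\mathcal A),Z(\bar{\mathcal A})\}\le r(\mathcal A)\le Z(\mathcal A)+Z(\bar{\mathcal A})\le2\ell.\tag{4}$$

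The upper bound on $r(\mathcal A)$ is realized by dedicated columns at the union of two minimum forcing sets. If no diagonal entry of $\mathcal A$ is $0$, then every force in $\bar{\mathcal A}$ is also a force in $\mathcal A$, and so $r(\mathcal A)=Z(\bar{\mathcal A})$.

It remains to compute the minimum forcing sets. For each matrix needed, we first compute $\operatorname{cl}(\emptyset)$. If $\emptyset$ is not a forcing set, we apply Theorem IV.2 with $k=1,2,\dots$ until it succeeds. For $\bar{\mathcal A}$ and $\mathcal A^\circ$, which have at most $n+\nu$ entries different from $0$, we use the diagonal as the matching.

In task 3 we treat $\bar{\mathcal A}$ first. For $\mathcal A$ and each $k$, we then apply Lemma IV.11 with $p=\max\{k,Z(\bar{\mathcal A})\}$. It either supplies a matching of size at least $n-k$ or shows that $Z(\mathcal A)>k$.

In all three tasks $r\ge1$, and neither $k$ nor $p$ exceeds $r$. Summing the running times over $k$, and enlarging $c$, proves the theorem. ∎

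## V. General input matrices

The matrices $\mathcal B$ computed above have dedicated columns. An example in [1] shows that general columns can save an input in the time-invariant case. A designer who may also choose the numerical values of $B$ could hope to save more. The following theorem determines both savings.

**Theorem V.1.** *For every $\mathcal A$ and every $r\geq1$, the following statements are equivalent.*

1. *Some $B\in\mathbb R^{n\times r}$ makes $(A,B)$ controllable for all realizations $A$ of $\mathcal A$.*
2. *$r(\mathcal A)\le r$.*
3. *Some $\mathcal B\in\{0,*\}^{n\times r}$ with at most two $*$-entries per column makes $(\mathcal A,\mathcal B)$ strong structurally controllable.*

*Moreover, $2r(\mathcal A)$ dedicated columns always suffice. For each positive value of $r(\mathcal A)$, there is a matrix $\mathcal A$ that requires this many.*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are clear. Assume 1, and let $\mathcal X\in\{\mathcal A,\bar{\mathcal A}\}$.

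We first show that no vector $y$ with $y^TB=0$ has a fort of $\mathcal X$ as its support. Otherwise, choosing the entries column by column as in the proof of Theorem III.1 gives a realization $X$ of $\mathcal X$ with $y^TX=0$. For $\mathcal X=\mathcal A$, this contradicts the Hautus criterion [22]. For $\mathcal X=\bar{\mathcal A}$, put $\delta_j=-1/X_{j,j}$ if $\mathcal A_{j,j}=0$. For all other $j$, choose $\delta_j\ne0$ with $1+\delta_jX_{j,j}\ne0$. Then $A=\operatorname{id}+X\operatorname{diag}(\delta)$ realizes $\mathcal A$ and satisfies $y^TA=y^T$, which again contradicts that criterion.

It follows that every fort $V$ contains an index $i$ such that row $i$ of $B$ is not a linear combination of the rows in $V\setminus\{i\}$. Indeed, if there were none, each $i\in V$ would belong to the support of a left null vector of $B$ supported in $V$. A generic combination of these vectors would have support exactly $V$.

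Start with $V_1=[1;n]\setminus\operatorname{cl}(\emptyset)$. As long as $V_t\ne\emptyset$, choose such an index $i_t$ in the fort $V_t$, eliminate it, perform all forces, and let $V_{t+1}$ be the set of remaining rows. Define

$$K_t=\{g\in\mathbb R^r\mid Bg\text{ vanishes on }V_t\},\qquad K_t'=\{g\in\mathbb R^r\mid Bg\text{ vanishes on }V_t\setminus\{i_t\}\}.$$

Then $K_1\subsetneq K_1'\subseteq K_2\subsetneq K_2'\subseteq\cdots$.

We obtain one such chain for $\mathcal A$ and one for $\bar{\mathcal A}$. For any two chains of subspaces of $\mathbb R^r$ there is a basis $g_1,\dots,g_r$ such that each subspace in either chain is spanned by a subset of the basis. This is a standard consequence of the Bruhat decomposition.

For each chain and each $t$, choose $j$ with $g_j\in K_t'\setminus K_t$, and set $\mathcal B_{i_t,j}=*$. Let all other entries of $\mathcal B$ be $0$. Each chain uses a column at most once, so there are at most two $*$-entries per column.

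The $*$-entries of column $j$ lie in the support of $Bg_j$. If $j$ was chosen for $t$, this support meets $V_t$ exactly in $i_t$. Hence column $j$ forces $i_t$ when the set of remaining rows is $V_t$. Thus $\emptyset$ is a forcing set of $(\mathcal X,\mathcal B)$ for both choices of $\mathcal X$, and 3 follows from Theorem III.1.

The bound on dedicated columns was obtained with (4). To see that it is attained, let $\mathcal A$ be diagonal, with $q$ entries $0$ followed by $q$ entries $*$. Each of the first $q$ rows is a fort of $\mathcal A$, and each of the last $q$ rows is a fort of $\bar{\mathcal A}$. So $2q$ dedicated columns are needed, and $r(\mathcal A)\ge q$. The $q$ columns with $*$-entries in rows $i$ and $q+i$, for $i\in[1;q]$, show that $r(\mathcal A)=q$. ∎

By Theorem V.1, the guarantees in tasks 1 and 3 of Theorem IV.1 hold even in comparison with numerically prescribed input matrices.

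**Example V.2.** The $6\times6$ matrix $\mathcal A$ considered in [1] has its $*$-entries at $(3,1)$, $(5,1)$, $(2,2)$, $(1,4)$, $(6,4)$ and $(4,6)$. It has the disjoint forts $\{3,5\}$ and $\{1,6\}$ and the forcing set $\{3,6\}$. The matrix $\bar{\mathcal A}$ has the disjoint forts $\{2\}$ and $\{4,6\}$ and the forcing set $\{2,6\}$. Hence $\ell=2$, which proves the optimality of the two-column input matrix in [1] without enumerating candidates. The union of the two forcing sets gives three dedicated inputs.

For time-invariant systems with zeros on the diagonal, our algorithm need not attain $r(\mathcal A)$, as this example shows. We have not implemented the algorithm, and we leave open whether the randomization or the factor $\log^2n$ can be removed.
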